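# One Snapshot Suffices: Universal Testing of Network Growth Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Growing networks are often modeled by letting each new vertex link to $m$ earlier ones, drawn independently with weights that depend on their neighborhoods. For many networks only the present graph is available. We ask whether this graph, without labels or arrival times, determines the rule that grew it. The answer is yes for every $m\ge2$ and no for $m=1$. For $m\ge 2$, a ratio of subtree counts recovers any rule of bounded radius whose weights are bounded below and at most linear in the degree. Under a moment condition, this gives a linear-time goodness of fit test with exponentially small error at every fixed separation. At preferential or uniform attachment, one snapshot detects perturbations of order $n^{-1/2}$, which is optimal even when the whole history is observed. For $m=1$, we construct a rule that is far from preferential attachment but gives exactly the same snapshot distribution at every size.

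## 1 Introduction

A growth model makes a claim about how new vertices choose their neighbors. The choice may depend on a vertex's degree, on the degrees of its neighbors, or on finer features of its surroundings. Such a claim concerns the past, yet for protein interaction networks and many others the past was never recorded. Methods that reconstruct it [16] assume a growth model, so the model has to be validated from the final graph alone. This paper studies when that is possible.

**Related work.** Magner and Szpankowski [12] formulated universal goodness of fit testing for growth models, motivated by this validation problem. We use their distortion measure. Their test reads a linear number of labeled snapshots, and its guarantee requires the distortion to exceed the sum of two model-dependent "sampling radii". They suggest that fewer snapshots should be enough.

Existing estimators from one snapshot concern rules that depend only on the degree. Gao and van der Vaart [7] treat affine rules. For trees, Gao, van der Vaart, Castro and van der Hofstad [9] prove that a ratio of degree counts consistently estimates a sublinear rule, and [8] develops the parametric theory. Pham, Sheridan and Shimodaira [15] give a practical estimator for general graphs. Degree rules are special because the final degree of a vertex reveals which degrees it had earlier. A final neighborhood does not reveal the order in which it was assembled.

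Rules with richer features have been fitted to time-stamped data [14]. Without time stamps, one can sample histories by Monte Carlo [3, 4]. Cantwell, St-Onge and Young [4] do this efficiently for trees and leave other networks as an open challenge. Hui and Wang [10] test sparse graph models from one snapshot through the neighbor degrees of hubs, and stress that their diagnostic is not a universal test. We know of no earlier result showing that general neighborhood rules are identifiable from a snapshot.

Our proofs adapt several known tools. The statistics generalize the fringe subtrees of Aldous [1]. We compare histories by switchings [13], and deduce concentration from them in the spirit of [5]. Triangular recursions for tree counts, which we use for affine rules, appear in [6].

**Our contributions.** For $m\ge2$ we prove three results about a single unlabeled, undirected snapshot.

1. It determines the rule, up to scale, on every tree-shaped neighborhood (Theorem 6). We assume no parametric form, monotonicity or convergence of local statistics.
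2. It supports a universal test at distortion $\varepsilon n$ for every $\varepsilon>0$, with error $e^{-\Omega(n)}$ (Theorem 7).
3. At every affine rule, it attains the same $n^{-1/2}$ detection rate as the full trajectory (Theorem 8).

All three statements fail for trees (Theorem 9). The reason for the difference is that a vertex with two edges can use one as a clock. Its first edge may lead into a structure which shows that the vertex has only just arrived. Its second edge is then a fresh sample from the current attachment distribution.

Our model class is not comparable with that of [12]. We allow arbitrary dependence on a neighborhood, but require a fixed $m$ and a rule that ignores time and labels.

### 1.1 Organization of the paper

Section 2 defines the problem. Section 3 gives the algorithm, the theorems and the construction for trees. The remaining proofs are in Appendix A.

## 2 Formal problem setting

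Fix $m\ge1$. The graph $G_1$ is the vertex $1$ with $m$ loops. The graph $G_{t+1}$ adds the vertex $t+1$ with an ordered list of $m$ *parents* in $[t]$, repetitions allowed. Edges point from child to parent, and the degrees in $G_t$ sum to $2mt$. The parent lists of vertices $2,\dots,n$ form a *history* of length $n$.

The *snapshot* $[G_n]$ is the isomorphism class of the undirected multigraph underlying $G_n$. It determines the edge directions: a vertex of degree $m$ has no children, so we can orient its edges outward, delete it, and repeat.

Let $B_r(G,v)$ be the directed multigraph induced on the vertices within undirected distance $r$ of $v$, rooted at $v$.

**Definition 1 (Local rule).** For $r,\Lambda\ge1$, let $\mathcal L(r,\Lambda)$ be the set of functions $f(G,v)$ that depend only on the isomorphism class of $B_r(G,v)$ and satisfy
$$1\le f(G,v)\le\Lambda\deg v .$$
Under the rule $f$, the $m$ parents of vertex $t+1$ are drawn independently from
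$$\pi_t(v)=\frac{f(G_t,v)}{W(G_t)},\qquad W(G_t)=\sum_{u\in[t]}f(G_t,u).$$

Multiplying $f$ by a constant does not change the model, and we rescale rules freely.

**Definition 2 (Distortion [12]).** For rules $f_0$ and $f$,
$$d_n(f_0,f)=\sum_{t=1}^{n-1}\mathbb E_f\, d_{TV}\big(\Pr\nolimits_{f_0}[G_{t+1}\in\cdot\mid G_t],\ \Pr\nolimits_f[G_{t+1}\in\cdot\mid G_t]\big).$$

As in [12], the alternatives in the testing problem satisfy a bound on the degree tail. Estimation will not need this bound.

**Definition 3 (Model class).** For $\gamma>0$, let $\mathcal C(r,\Lambda,\gamma)$ consist of those $f\in\mathcal L(r,\Lambda)$ for which $\mathbb E_f\sum_{v\in G_t}(\deg v)^{1+\gamma}\le\Lambda t$ for all $t$.

**Problem statement:** Given $f_0$ and $\varepsilon>0$, find a function of $[G_n]$ that accepts with high probability under $f_0$, and rejects with high probability under every $f\in\mathcal C(r,\Lambda,\gamma)$ with $d_n(f_0,f)\ge\varepsilon n$.

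**Example 1.** An *affine* rule is $a\deg v+b$, with $a\ge0$ and $am+b\ge1$. Affine rules include preferential attachment, uniform attachment and their mixtures. Other local rules are one plus the number of triangles at $v$, or the degree of $v$ times any function of $B_r(G,v)$ with values in $[1,\Lambda]$.

The moment condition holds whenever $m\pi_t(v)\le(p\deg v+p')/t$ for constants $p<1$ and $p'$. Indeed, for $\gamma\le1$ the sum $M_t=\sum_v(\deg v)^{1+\gamma}$ then has drift at most $(1+\gamma)pM_t/t+O(1)$. Hence $\mathbb EM_t=O(t)$ when $(1+\gamma)p<1$. This covers affine rules, all rules bounded by a sublinear power of the degree, and all rules between $\deg v$ and $c\deg v$ with $c<2$.

## 3 Main results

Our statistics count subtrees that receive no edge from outside.

**Definition 4 (Patterns and copies).** A *pattern* is a finite tree with directed edges and out-degrees at most $m$. A *copy* of a pattern $F$ in $G$ is an injection $\phi:V(F)\to V(G)$ with the following property: the edges entering $\phi(v)$ are exactly one edge from $\phi(v')$ for each edge $v'\to v$ of $F$. Let $Z_F$ be the number of copies.

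A *tree type* of radius $r$ is a rooted pattern in which every vertex is within distance $r$ of the root, and every vertex at distance less than $r$ has out-degree $m$. Let $\mathcal T_r$ be the set of tree types. Let $T\in\mathcal T_r$ be the complete $m$-ary tree of depth $r$, directed away from its root.

Every $r$-ball that is a tree belongs to $\mathcal T_r$. We write $f(A)$ for the weight of a vertex whose ball is $A$. For rules in $\mathcal C(r,\Lambda,\gamma)$, the other balls carry a vanishing share of the weight (Lemma 15).

**Definition 5 (Clock).** Let $m\ge2$ and $L\ge1$. The pattern $K_L$ has a vertex $x$ pointing to the roots of $m-1$ disjoint trees isomorphic to $T$. A directed path of $L$ further vertices, called the *tail*, leaves one deepest vertex of the first tree. The *spine* is the path from $x$ to the end of the tail.

For a rooted pattern $A$, let $K_L*A$ be the pattern obtained by adding an edge from $x$ to the root of $A$. Put $X_{L,A}=Z_{K_L*A}$.

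A copy of $K_L$ is destroyed as soon as any of its vertices is chosen as a parent. For large $L$, this suggests that $x$ is young in most surviving copies. The last edge of $x$ should then lead to a copy of $A$ with frequency proportional to $f(A)Z_A$.

For a general rule we have no formula for the rate at which clocks are created, so this argument needs a check. The data provide one: old clocks have had time to grow into longer clocks. If longer clocks are scarce, most clocks must be young.

> **Algorithm: Test-Snapshot** $(f_0,\mathcal A,\theta,\tau)$
>
> Input: a snapshot $[G_n]$, a finite set $\mathcal A\subset\mathcal T_r$, and thresholds $\theta,\tau>0$.
>
> 1. Recover the edge directions.
> 2. Find the least $\hat L\ge1$ with $X_{\hat L+1,T}\le\theta X_{\hat L,T}$.
> 3. For each $A\in\mathcal A$, compute $\hat f(A)=\hat f_{\hat L}(A)$, where
> $$\hat f_L(A)=\frac{X_{L,A}\,Z_T}{X_{L,T}\,Z_A},$$
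> and the ratio is $0$ if its denominator vanishes.
> 4. Reject if $|\hat f(A)-f_0(A)/f_0(T)|>\tau$ for some $A\in\mathcal A$. Otherwise accept.

**Theorem 6 (A snapshot determines the rule).** Let $m\ge2$ and $A\in\mathcal T_r$. There is a constant $C=C(m,r,\Lambda,A)$ with the following property. For every sufficiently small $\theta>0$ there is $c>0$ such that, for all large $n$,
$$\sup_{f\in\mathcal L(r,\Lambda)}\Pr\nolimits_f\left[\Big|\hat f(A)-\frac{f(A)}{f(T)}\Big|>C\theta^{1/(r+2)}\right]\le e^{-cn}.$$

Letting $\theta\to0$ slowly gives a uniformly consistent estimator. Only an upper bound on the radius of $f$ is needed.

**Theorem 7 (Universal testing).** Let $m\ge2$ and fix $r,\Lambda,\gamma,\varepsilon$. There are $\mathcal A,\theta,\tau$ and $c>0$ such that the following hold for all large $n$ and every $f_0\in\mathcal L(r,\Lambda)$.

- Under $f_0$, the algorithm accepts with probability at least $1-e^{-cn}$.
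- Under every $f\in\mathcal C(r,\Lambda,\gamma)$ with $d_n(f_0,f)\ge\varepsilon n$, it rejects with probability at least $1-e^{-cn}$.

At affine rules, losing the history costs only a constant factor in the size of a detectable perturbation.

**Theorem 8 (Optimal detection rate).** Let $m\ge2$, let $f_0$ be affine, and let $\alpha\in(0,1)$. There is a level-$\alpha$ test of $f_0$, based on $[G_n]$, with the following property. Let $r$ be arbitrary, and let $h(G,v)$ be any bounded function of the isomorphism class of $B_r(G,v)$ that is not constant on $\mathcal T_r$. Then there is $C$ such that, for every $\kappa>0$,
$$\liminf_{n\to\infty}\ \Pr\nolimits_{f_0\cdot(1+\kappa h/\sqrt n)}[\text{reject}]\ \ge\ 1-C/\kappa .$$
Conversely, every level-$\alpha$ test based on the entire history has power at most $\alpha+C\kappa$ against this alternative for large $n$.

For trees, even infinitely many independent snapshots do not determine the rule.

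**Theorem 9 (Trees can hide their rule).** Let $m=1$ and let $f_0$ be affine. For suitable $\Lambda,\gamma$, there is $f\in\mathcal C(4,\Lambda,\gamma)$ such that $d_n(f_0,f)=\Omega(n)$, while $[G_n]$ has the same law under $f$ and $f_0$ for every $n$.

*Proof.* We view a growth step as a flow between trees of consecutive sizes, as in [11], and add a circulation to this flow.

The *fringe tree* of a vertex $v\ne1$ consists of $v$ and all vertices with a directed path to $v$. Distinct fringe trees of size four are disjoint. Under $f_0$, the total weight $W(G_t)$ is deterministic, so the probability of a history factors over its vertices.

Fix a four-element set $S\subseteq[t]\setminus\{1\}$. Condition on $S$ being the vertex set of a fringe tree, and on all edges not inside $S$. The conditional probability of a tree on $S$ is proportional to $\prod_{v\in S}\prod_{d=1}^{\deg v-1}(ad+b)$. Its shape therefore has a fixed law $p$ of full support, whatever the conditioning.

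Start with the path $a_3\to a_2\to a_1$, and read indices modulo $3$. Let $H_i$ be this path with a leaf attached to $a_i$. The three rooted shapes $H_1,H_2,H_3$ are distinct. Let $H_{i,j}=H_{j,i}$ be the path with leaves attached to both $a_i$ and $a_j$.

Define $f$ by modifying $f_0$ in every fringe tree of shape $H_i$:

- add $\zeta/p(H_i)$ to the weight of $a_{i+1}$;
- subtract $\zeta/p(H_i)$ from the weight of $a_{i-1}$.

In $H_2$, the vertex $a_3$ is one of two indistinguishable leaves, which share its change equally. All weights stay positive for small $\zeta>0$. For preferential attachment, the three probabilities are $6/15$, $2/15$ and $1/15$, and $\zeta=1/15$ works. The new rule has radius $4$ and the same total weight as $f_0$.

Draw $G_t$ under $f_0$, and compare one further step under $f$ with one under $f_0$. The difference between the resulting snapshot laws is a sum over the sets $S$. Under the conditioning above, the probability that $S$ grows into $H_{i,i+1}$ rises by $\zeta/W(G_t)$ through $H_i$. It falls by the same amount through $H_{i+1}$. Both routes produce the same snapshot, so the difference is zero.

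Both rules induce Markov chains on snapshots. By induction their snapshot laws agree at every time, which also gives the moment condition for $f$. Finally, the one-step total variation distance is at least a constant times $Z_{H_3}/t$. Lemma 12(a), which holds for every $m\ge1$, gives $d_n(f_0,f)=\Omega(n)$. ∎

### 3.1 Running time and sample complexity upper bounds

The algorithm uses one snapshot, compared with $O(n)$ in [12]. Recovering directions takes time $O(n)$. All vertices in a copy of a fixed pattern have bounded degree, so each count also takes time $O(n)$. The proof of Theorem 6 shows that Step 2 may be stopped at a constant $L^*$. For fixed parameters, the total time is therefore $O(n)$.

The constants are large, because clocks of length $L$ have density at most $C^L/L!$. We make no claim about performance at moderate $n$. We also leave open the optimal detection rate at non-affine rules.

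## Appendix A. Proofs

Theorem 6 rests on two switchings. The first extends an old clock to a longer one, and the second redirects the free edge of a young clock. Theorem 7 follows because finitely many tree types carry almost all the weight. For Theorem 8, we linearize the dynamics of the pattern counts and use clocks to show that the linearization does not vanish.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(n)}$, uniformly over $f\in\mathcal L(r,\Lambda)$. This exponent, and the meaning of "large $n$", may depend on all fixed parameters. Other constants may depend on $m,r,\Lambda$ and the tree types under discussion. They do not depend on $L$ or $\eta$ unless a subscript says so.

We write $Z_F(t)$ for the count in $G_t$, and $\sum_{\phi:F}$ for a sum over copies of $F$. Three facts follow from the definitions.

**(F1)** We have $t\le W(G_t)\le2m\Lambda t$. Hence $1/(2m\Lambda t)\le\pi_t(v)\le\Lambda\deg(v)/t$.

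**(F2)** In a copy of $F$, the image of $v$ has degree $d_F(v)=m+\operatorname{indeg}_F(v)$. Each vertex therefore lies in $O_F(1)$ copies, and $Z_F(t)=O_F(t)$. Adding or deleting a childless vertex affects only the $O_F(1)$ copies that contain it or one of its parents.

**(F3)** Copies are induced subgraphs, and disjoint copies are not adjacent. If all vertices of $F$ at distance less than $r$ from $u$ have out-degree $m$, then $B_r(G,\phi(u))\cong B_r(F,u)$.

### A.1 Proof of Theorem 6

The main step is an error bound in terms of an observable ratio.

**Proposition 10.** Let $m\ge2$ and $A\in\mathcal T_r$. There are $C$ and $\eta_0\in(0,1/2)$ such that, for each fixed $L\ge1$ and $\eta\in(0,\eta_0]$, w.o.p.
$$\Big|\hat f_L(A)-\frac{f(A)}{f(T)}\Big|\le C\eta+C\eta^{-r-1}\frac{X_{L+1,T}}{X_{L,T}}.$$

We need four lemmas. A *source* of a pattern is a vertex with no incoming edge. For a source $y$ of $F$, let $u_1,\dots,u_j$ be its parents in $F$, and let $F_i$ be the component of $F-y$ containing $u_i$. The dependence of this notation on $y$ is suppressed. Write $(m)_j=m!/(m-j)!$.

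**Lemma 11 (Drift).** For every pattern $F$, the conditional mean of $Z_F(t+1)-Z_F(t)$ given $G_t$ is
$$\sum_{y\text{ source}}(m)_j\prod_{i=1}^j\sum_{\phi:F_i}\pi_t(\phi(u_i))\;-\;m\sum_{\phi:F}\sum_{v\in F}\pi_t(\phi(v))\;+\;O_F(1/t).$$

*Proof.* A copy is destroyed exactly when one of its vertices is chosen. This has probability $m\sum_v\pi_t(\phi(v))+O_F(t^{-2})$, and there are $O_F(t)$ copies.

A new copy must map a source $y$ to the new vertex. It arises from disjoint copies of $F_1,\dots,F_j$ when $j$ of the $m$ choices hit the images of $u_1,\dots,u_j$ and the other choices avoid these copies. The avoidance contributes a factor $1-O_F(1/t)$. The displayed product also includes $O_F(t^{j-1})$ overlapping tuples, each of weight $O_F(t^{-j})$. ∎

**Lemma 12 (Sizes of counts).** Let $m\ge1$.

(a) For every pattern $F$ there is $c_F>0$ such that $Z_F(n)\ge c_Fn$ w.o.p.

(b) If $P_L$ is the directed path on $L$ vertices, then $Z_{P_L}(n)\le C^Ln/L!$ w.o.p.

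*Proof.* By (F2) and the Azuma–Hoeffding inequality, for each fixed $\delta>0$, w.o.p. the martingale part of $Z_F$ varies by at most $\delta n$ on every subinterval of $[1,n]$.

(a) Induct on the size of $F$. By (F1), the induction hypothesis and a union bound, w.o.p. the first term in Lemma 11 is at least some $c_1>0$ throughout $[n/2,n]$. For a single vertex this term equals $1$. Choose $c_2\le c_1/8$ so small that the drift is at least $c_1/2$ whenever $Z_F\le c_2n$, and take $\delta=c_2/3$.

The count cannot stay below $c_2n$ throughout $[n/2,n]$, since it would then gain more than $c_2n$. After the last time it is at least $c_2n$, it loses at most $\delta n+O_F(1)$. Thus $Z_F(n)\ge c_2n/2$.

(b) Put $a_1=1$ and $a_L=4m^2\Lambda^2a_{L-1}/L$. We show by induction that $\max_{t\le n}Z_{P_L}(t)\le a_Ln$ w.o.p. The drift is at most
$$\frac1t\Big(m^2\Lambda Z_{P_{L-1}}(t)-\frac{L}{2\Lambda}Z_{P_L}(t)+O_L(1)\Big).$$
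Under the induction hypothesis, this is negative whenever $Z_{P_L}(t)\ge\frac34a_Ln$. Take $\delta=a_L/8$. ∎

**Lemma 13 (Insertion).** Let $\omega$ be a history of length $k\le3n$, with graphs $G_t$. Let $n/2\le s\le k$ and $u_1,\dots,u_m\in[s]$. Form $\omega^+$ by inserting a childless vertex with these parents immediately after vertex $s$, shifting later labels. Suppose every vertex within distance $r-1$ of some $u_i$ in $G_k$ has degree at most $D$. Then
$$\Pr[\omega^+]=e^{E}\Pr[\omega]\prod_{i=1}^m\pi_s(u_i),\qquad |E|\le C_D.$$
If, in addition, every ball $B_r(G_k,u_i)$ lies in $[s]$, then $|E|\le C_D(k-s)/n$ and $f(G_s,u_i)=f(G_k,u_i)$.

*Proof.* Let $V$ be the set of vertices within distance $r-1$ of some $u_i$ in $G_k$. It has size $O_D(1)$. At any time $t\ge s$, the insertion leaves the $r$-ball of each original vertex outside $V$ unchanged. The inserted vertex and the vertices of $V$ have weights in $[1,\Lambda(D+m)]$. Hence the total weight changes by $O_D(1)$. By (F1), the denominators of the $k-s$ later steps contribute $O_D((k-s)/n)$ to $E$.

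A later numerator changes only when a parent is chosen in $V$. This happens at most $D|V|$ times, and each occurrence contributes $O_D(1)$ to $E$. Under the additional hypothesis it never happens, because the choosing vertex would lie in one of the balls. These balls are then the same in $G_s$ and $G_k$. ∎

**Lemma 14 (Switching).** Fix an integer $\ell\ge0$ and constants $R\ge\delta>0$. Let $Y,Y'$ be functions on histories of length at most $3n$, with values in $[0,Rn]$. For each $k\in\{n,n+\ell,n+2\ell,\dots\}\cap[n,2n]$, suppose there are moves with nonnegative weights from histories of length $k$ to histories of length $k+\ell$, such that:

1. the total weight leaving $\omega$ is at least $Y(\omega)\Pr[\omega]$;
2. the total weight entering $\omega'$ is at most $Y'(\omega')\Pr[\omega']$;
3. each move changes $Y-Y'$ by at most $R$.

Then $Y\le Y'+\delta n$ w.o.p. for a random history of length $n$.

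*Proof.* Put $\Phi=Y-Y'$ and $U_k(z)=\mathbb E_k[Y\mathbf 1\{\Phi\ge z\}]$, where $\mathbb E_k$ averages over histories of length $k$. On $\{\Phi\ge\delta n/2\}$ we have $Y'\le(1-\delta/(2R))Y$. Count the weight leaving $\{\Phi\ge z\}$. If $z-R\ge\delta n/2$, this gives
$$U_k(z)\le\mathbb E_{k+\ell}[Y'\mathbf 1\{\Phi\ge z-R\}]\le\Big(1-\frac\delta{2R}\Big)U_{k+\ell}(z-R).$$
Start at $k=n$ and $z=\delta n$, and iterate $j=\lfloor n\min\{\delta/(2R),1/(\ell+1)\}\rfloor$ times. We obtain
$$\delta n\Pr[\Phi\ge\delta n]\le U_n(\delta n)\le Rn\Big(1-\frac\delta{2R}\Big)^j.\qquad∎$$

*Proof of Proposition 10.* Let $n_0=\lceil(1-\eta)n\rceil$. For $B\in\{A,T\}$, call a copy $\phi$ of $K_L*B$ *old* if $\phi(x)\le n_0$, and *young* otherwise. Write $X_{L,B}=X^o_{L,B}+X^y_{L,B}$ accordingly.

**Step 1: old clocks produce longer clocks.** We show that w.o.p.
$$X^o_{L,B}\le C\eta^{-r-1}X_{L+1,T}.\tag{1}$$
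Let $q=(r+1)(m-1)$, and let $Z^o_T$ count copies of $T$ whose root is at most $n_0$. A move from a history $\omega$ of length $k\in[n,2n]$ is specified by:

- an old copy $\phi$ of $K_L*B$;
- a sequence of $q$ copies counted by $Z_T^o$, disjoint from each other and from $\phi$;
- times $n_0\le s_1<\dots<s_{r+1}\le n$.

Put $z_0=\phi(x)$. For $i=1,\dots,r+1$, insert a vertex $z_i$ just after the vertex originally labeled $s_i$. Its parents are $z_{i-1}$ and the roots of the next $m-1$ copies of $T$. Call the resulting history $\omega'$, and give the move weight $\Pr[\omega]n^{-m(r+1)}$.

Disjointness excludes $O_L(1)$ options at each choice of a copy. Since $m(r+1)=q+r+1$, the weight leaving $\omega$ is at least $Y(\omega)\Pr[\omega]$, where
$$Y=c\,\eta^{r+1}X^o_{L,B}\left(\frac{(Z_T^o-C_L)_+}{n}\right)^{q}.$$

At each insertion, every vertex within distance $r-1$ of a parent lies in one of the chosen copies or is some $z_i$. Its degree is bounded independently of $L$. By (F1) and $r+1$ applications of Lemma 13, each move has weight at most $C\Pr[\omega']$.

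The move creates a copy $\phi'$ of $K_{L+1}*T$ with $\phi'(x)=z_{r+1}$. Indeed, each parent of $z_{r+1}$ is the root of a complete outward tree of depth $r$, all of whose vertices have in-degree one. In the tree rooted at $z_r$, the vertex $z_0$ is at depth $r$. The next $L+1$ vertices of the spine of $\phi$ form the new tail. Fix one such $\phi'$ for each move.

The pair $(\omega',\phi')$ determines $z_0,\dots,z_{r+1}$. Hence it determines $\omega$, the times $s_i$, and the roots of the chosen copies of $T$. It also determines all but the last $r$ vertices of the spine of $\phi$. The number of vertices of the chosen copies that remain undetermined is bounded independently of $L$, and so is the number of options for each. Thus at most $C$ moves give the same pair. The weight entering $\omega'$ is therefore at most $CX_{L+1,T}(\omega')\Pr[\omega']$.

The insertions do not change which existing vertices have labels at most $n_0$. By (F2), all the counts change by $O_L(1)$. Lemma 14 gives $Y\le CX_{L+1,T}+\delta n$ w.o.p. for every fixed $\delta>0$.

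By Lemma 12(a), w.o.p. $Z_T^o\ge Z_T-C\eta n\ge cn$, provided $\eta_0$ is small. The same lemma lets us choose $\delta$ so that $\delta n\le X_{L+1,T}$ w.o.p. This proves (1).

**Step 2: young clocks sample the rule.** Take a history of length $n$ with a young copy $\phi$ of $K_L*B$, and delete $\phi(x)$. Let $\xi$ record:

- the remaining history $\omega^-$, with graphs $G^-_t$;
- the position $s=\phi(x)-1\ge n_0$;
- the restriction of $\phi$ to $K_L-x$;
- the order of the $m$ edges of $x$ in its parent list.

The only other information is the restriction $\psi$ of $\phi$ to $B$. It is a copy of $B$ in $G^-_{n-1}$, disjoint from the image of $K_L-x$, with root at most $s$. Conversely, every such $\psi$ determines a history $\omega(\xi,\psi)$ with a young copy of $K_L*B$. This correspondence is a bijection.

Put $p_\xi=\Pr[\omega^-]f(T)^{m-1}/W(G^-_s)^m$. By (F3), each of the $m-1$ parents of $x$ in the clock has $r$-ball $T$ in $G^-_{n-1}$. The root is the youngest vertex of such a ball, so the ball lies in $[s]$. If $\psi$ lies in $[n_0]$, Lemma 13 therefore gives
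$$\Pr[\omega(\xi,\psi)]=p_\xi f(B)e^{O(\eta)}.$$
At most $C\eta n$ copies of $B$ do not lie in $[n_0]$. Those among them that are allowed give probability at most $Cp_\xi$. Disjointness excludes $O_L(1)$ more copies. Summing over the allowed $\psi$, for large $n$,
$$\sum_{\psi:B}\Pr[\omega(\xi,\psi)]=p_\xi f(B)\big(Z_B(G^-_{n-1})+O(\eta n)\big).\tag{2}$$

Now let $(B,B')$ be $(A,T)$ or $(T,A)$. For each $\xi$, each allowed copy $\psi$ of $B$ and each allowed copy $\psi'$ of $B'$, introduce a move from $\omega(\xi,\psi)$ to $\omega(\xi,\psi')$ with weight
$$\frac{\Pr[\omega(\xi,\psi)]\,\Pr[\omega(\xi,\psi')]}{np_\xi}.$$
The move redirects one edge of a childless vertex, so it changes each count by $O_L(1)$. By (2) and (F2), Lemma 14 applies with $\ell=0$. It gives, w.o.p.,
$$X^y_{L,B}\,f(B')\Big(\frac{Z_{B'}}n-C\eta\Big)_+\le X^y_{L,B'}\,f(B)\Big(\frac{Z_B}n+C\eta\Big)+\delta n.$$

W.o.p., $Z_A/n$ and $Z_T/n$ lie between positive constants. Choose $\delta$ so that $\delta n\le\eta X_{L,T}$ w.o.p. The two choices of $(B,B')$ then yield
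$$X^y_{L,A}=\frac{f(A)Z_A}{f(T)Z_T}X^y_{L,T}+O(\eta X_{L,T}).$$
Add back the old copies using (1), and multiply by $Z_T/(Z_AX_{L,T})$. ∎

We can now prove Theorem 6. The spine of a copy of $K_L*T$ is a copy of $P_{L+r+2}$, and it extends to a copy of $K_L*T$ in at most $C$ ways. By Lemma 12, there is a constant $L^*$, depending on $\theta$, such that $X_{L^*+1,T}\le\theta^{L^*}X_{1,T}$ w.o.p. This forces $\hat L\le L^*$. Apply Proposition 10 to each $L\le L^*$ with $\eta=\theta^{1/(r+2)}$. At $L=\hat L$, the error is at most $C\eta+C\eta^{-r-1}\theta=2C\theta^{1/(r+2)}$. ∎

### A.2 Proof of Theorem 7

Call a vertex *$(k,D)$-regular* if its $k$-ball is a tree and every vertex of that ball has degree at most $D$ in the graph. Write $\operatorname{vol}(S)=\sum_{v\in S}\deg v$.

**Lemma 15.** Fix $m,\Lambda,\gamma,k$ and $\delta>0$. There is $D$ such that, for all large $t$ and all $f\in\mathcal C(r,\Lambda,\gamma)$, the vertices of $G_t$ that are not $(k,D)$-regular have expected volume at most $\delta t$.

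*Proof.* Say that a vertex *closes a cycle* if, just before its arrival, two entries of its parent list are joined by a path of length at most $2k$ whose vertices have degree at most $D$. Paths of length zero are allowed. By (F1), vertex $s$ closes a cycle with probability $O_{k,D}(1/s)$.

Let $S_0$ consist of these vertices, vertex $1$, and all vertices of degree greater than $D$ in $G_t$. Then
$$\mathbb E|S_0|\le2mt/D+O_{k,D}(\log t).$$
Let $S_j$ be the set of vertices within distance $j$ of $S_0$. A $k$-ball that is not a tree contains a cycle of length at most $2k+1$. Considering its youngest vertex shows that this cycle meets $S_0$. Hence every vertex outside $S_k$ is regular.

For any random vertex set $S$, Hölder's inequality gives
$$\frac{\mathbb E\operatorname{vol}(S)}t\le\Lambda^{1/(1+\gamma)}\Big(\frac{\mathbb E|S|}t\Big)^{\gamma/(1+\gamma)}.$$
Also, $|S_{j+1}|\le2\operatorname{vol}(S_j)$. Iterating these two bounds gives $\mathbb E\operatorname{vol}(S_k)\le\delta t$ when first $D$ and then $t$ are large. ∎

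Set $\tau=\varepsilon/(4m^2\Lambda)$. Apply Lemma 15 with $k=r$ and $\delta=\tau/\Lambda$, and let $\mathcal A$ be the finite set of tree types with degrees at most $D$.

The normalized rules $g=f/f(T)$ and $g_0=f_0/f_0(T)$ lie between $1/(m\Lambda)$ and $\Lambda\deg v$. The total variation distance between their laws for one parent is at most $\sum_v|g-g_0|/\sum_vg_0$. For $m$ parents it is at most $m$ times this. Splitting the sum into regular vertices and the rest gives
$$d_n(f_0,f)\le m^2\Lambda\Big(\max_{A\in\mathcal A}|g(A)-g_0(A)|+\tau\Big)n+O(1).$$
If $d_n(f_0,f)\ge\varepsilon n$ and $n$ is large, the maximum exceeds $2\tau$.

By Theorem 6, we can choose $\theta$ so that w.o.p. all the estimates on $\mathcal A$ have error at most $\tau$. On this event the algorithm is correct under both hypotheses. ∎

### A.3 Proof of Theorem 8

Constants in this subsection may depend on $f_0$, $h$ and the patterns being counted, but not on $\kappa$. Put $\vartheta=\kappa/\sqrt n$ and $\bar h_t(v)=h(G_t,v)-\sum_u\pi_t(u)h(G_t,u)$, where $\pi_t$ is the null attachment distribution. The alternative attachment probabilities are
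$$\pi_t(v)\big(1+\vartheta\bar h_t(v)+O(\vartheta^2)\big).\tag{3}$$
Each step has chi-squared divergence $O(\vartheta^2)$ from the null. The likelihood ratio of the first $t\le n$ steps thus has null second moment at most $e^{C\kappa^2}$. It follows that the laws of the entire history have total variation distance $O(\kappa)$. This proves the converse statement.

**The test.** Write $f_0=a\deg+b$, so that $W(G_t)=(2ma+b)t$. With the notation of Lemma 11, define
$$\sigma_F(v)=\frac{a\,d_F(v)+b}{2ma+b},\qquad\lambda_F=m\sum_{v\in F}\sigma_F(v),\qquad Q_{F,y}(z)=(m)_j\prod_{i=1}^j\sigma_{F_i}(u_i)z_{F_i}.$$
Let $Q_F=\sum_yQ_{F,y}$. This polynomial involves only smaller patterns, so $\mu_F=Q_F(\mu)/(1+\lambda_F)$ defines positive constants recursively. Put $e_F(t)=Z_F(t)-t\mu_F$.

Let $\beta_{F,v}(t)$ be the average of $\bar h_t(\phi(v))$ over copies of $F$, or zero if there are none. By Lemma 11 and (3),
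$$e_F(t+1)=\Big(1-\frac{\lambda_F}t\Big)e_F(t)+Q_F\Big(\frac{Z(t)}t\Big)-Q_F(\mu)+\vartheta b_F(t)+O\Big(\vartheta^2+\frac1t\Big)+N_{t+1}.\tag{4}$$
Here $N_{t+1}$ is a bounded martingale difference, and
$$b_F(t)=\sum_yQ_{F,y}\Big(\frac{Z(t)}t\Big)\sum_{i=1}^j\beta_{F_i,u_i}(t)-m\frac{Z_F(t)}t\sum_{v\in F}\sigma_F(v)\beta_{F,v}(t).\tag{5}$$

Solve (4) from a fixed time larger than $\lambda_F$. The multipliers $\prod_{s=t+1}^{n-1}(1-\lambda_F/s)$ lie in $[0,1]$, and their sum over $t$ is asymptotic to $n/(1+\lambda_F)$. The martingale terms contribute $O(\sqrt n)$ in $L^1$, and $Q_F$ is Lipschitz on the range of $Z(t)/t$. Induction on the size of $F$ therefore gives, under the null,
$$\mathbb E|e_F(n)|\le C_F\sqrt n.\tag{6}$$

Enumerate the patterns as $F^{(1)},F^{(2)},\dots$. Reject if
$$|e_{F^{(i)}}(n)|>2^iC_{F^{(i)}}\sqrt n/\alpha\quad\text{for some }i\le\log n.$$
By Markov's inequality this test has level $\alpha$. It does not depend on $r$ or $h$.

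**Local averages converge.** Under the null, each $\beta_{F,v}(t)$ converges in probability to a constant $\beta_{F,v}$. This is a form of the known local convergence of affine models [2], and we check it for our conventions.

Count induced embeddings of a pattern with an arbitrary prescribed degree at each vertex. The proof of Lemma 11 gives a drift of the same form, with one extra term. That term is linear in the counts with one prescribed degree lowered by one. The induction proving (6), now on the sum of the prescribed degrees, shows that each count divided by $t$ converges in $L^1$ to a constant.

By Lemma 15, finite linear combinations of these normalized counts approximate both $t^{-1}\sum_{\phi:F}h(G_t,\phi(v))$ and $\sum_u\pi_t(u)h(G_t,u)$ arbitrarily well in $L^1$. This proves the claim. Consequently, the bounded variable $b_F(t)$ converges in $L^2$ to a constant $b_F$.

**Lemma 16.** If $h$ is not constant on $\mathcal T_r$, then $b_F\ne0$ for some pattern $F$.

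*Proof.* Choose $A,B\in\mathcal T_r$ with $h(A)\ne h(B)$. The constants in this proof are independent of $L$.

We first show that $\mu_{K_L*H}=\Theta(\mu_{K_L})$ for each fixed rooted pattern $H$, by induction on its size. The only source of $K_L$ is $x$, so
$$Q_{K_L*H,x}(\mu)=\sigma_H(\mathrm{root})\,\mu_H(1+\lambda_{K_L})\mu_{K_L}=\Theta(L\mu_{K_L}).$$
Every other source lies in $H$. Deleting it leaves a pattern $K_L*H'$ with $H'$ smaller than $H$, together with components that do not depend on $L$. By induction its contribution is $O(\mu_{K_L})$. Since $\lambda_{K_L*H}=\Theta(L)$, the claim follows.

For $F=K_L*A$, this calculation also gives $Q_{F,x}(\mu)/\mu_F=\lambda_F+O(1)$, while the other sources contribute $O(1)$ to $Q_F(\mu)/\mu_F$. All $L$ tail vertices have the same degree, and $F$ has $O(1)$ other vertices. Taking limits in (5), we find
$$\frac{b_F}{\lambda_F\mu_F}=h(A)+c_L-\frac1L\sum_{v\in\mathrm{tail}}\beta_{K_L*A,v}+O(1/L),\tag{7}$$
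where $c_L$ does not depend on $A$. The same formula holds for $B$. It suffices to prove that
$$\max_{v\in\mathrm{tail}}|\beta_{K_L*A,v}-\beta_{K_L*B,v}|\to0\qquad(L\to\infty),\tag{8}$$
because then the two versions of (7) cannot both vanish for large $L$.

Consider triples $(\omega,\phi,\psi)$, where $\omega$ has length $n$, $\phi$ is a copy of $K_L*A$, and $\psi$ is a copy of $B$. Let $\nu_{A,B}$ be the probability measure on triples that is proportional to $\Pr_{f_0}[\omega]$. The $\nu_{A,B}$-mean of $\bar h_n(\phi(v))$ tends to $\beta_{K_L*A,v}$. Call a triple *good* if the two copies are disjoint and the root of $\psi$ is older than $\phi(x)$.

We bound the mass of the other triples. If $\phi(x)\le(1-\eta)n$, then the restriction of $\phi$ to $K_L$ was already a copy at time $\lfloor(1-\eta)n\rfloor$. Such a copy survives until time $n$ with probability $(1-\eta)^{\lambda_{K_L}}+o(1)$, and it extends to a copy of $K_L*A$ in $O(1)$ ways. Also, at most $C\eta n$ copies of $B$ have root greater than $(1-\eta)n$. Since $\mu_{K_L*A}=\Theta(\mu_{K_L})$,
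$$\limsup_{n\to\infty}\nu_{A,B}(\text{not good})\le C\eta+C(1-\eta)^{cL}.\tag{9}$$

In a good triple, redirect the edge from $\phi(x)$ into its copy of $A$ so that it points to the root of $\psi$. This is a bijection onto the good triples for $\nu_{B,A}$. Under an affine rule, the denominators in $\Pr[\omega]$ are deterministic. A vertex of final degree $d$ in a copy receives its edges at distinct steps, so it contributes $\prod_{i=m}^{d-1}(ai+b)$ to the numerator. Only the contributions of the two roots change, and the bijection multiplies $\Pr[\omega]$ by a constant. It therefore maps $\nu_{A,B}(\cdot\mid\text{good})$ to $\nu_{B,A}(\cdot\mid\text{good})$.

A tail vertex $v$ is at distance greater than $r$ from $x$ in the pattern. The redirection changes $h(G_n,\phi(v))$ only if $\phi(x)$ is within distance $r$ of $\phi(v)$ before or after the move. In that case there is a cycle within distance $O_L(1)$ of $\phi(x)$. By Lemma 15, such triples have mass $o(1)$ as $n\to\infty$.

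The centering in $\bar h_n$ converges to the same constant under both measures. Hence the left side of (8) is at most a constant times the right side of (9). Let $L\to\infty$ and then $\eta\to0$. ∎

**Power.** The second moment bound on the likelihood ratio and the Cauchy–Schwarz inequality show that, under the alternative, $\mathbb E|b_F(t)-b_F|\to0$ as $t\to\infty$. For fixed $\kappa$, this convergence is uniform over $n\ge t$.

By Lemma 16, there is a smallest pattern $F$ with $b_F\ne0$. For each smaller pattern $H$, we have $\vartheta\sum_{s<t}\mathbb E|b_H(s)|=o(\sqrt t)$, and $\vartheta^2t\le\kappa^2$. The induction proving (6) thus gives $\mathbb E|e_H(t)|\le(C+o(1))\sqrt t$ under the alternative, uniformly over $n\ge t$. Solving (4) for $F$ now gives
$$\limsup_{n\to\infty}\ \mathbb E\left|\frac{e_F(n)}{\sqrt n}-\frac{\kappa b_F}{1+\lambda_F}\right|\le C.$$
The rejection threshold for $|e_F(n)|/\sqrt n$ does not depend on $\kappa$. By Markov's inequality, the upper limit of the probability of acceptance is $O(1/\kappa)$. ∎
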